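Claude

*Autonomous unpublished manuscript*

Research article

# A zero-shift two-sweep modulus-based iteration method: finite termination at feasible points of symmetric strictly copositive linear complementarity problems

**Abstract:** The NRATMMS iteration method of Yu, Zhang, Chen and Han allows the shift matrix to vanish, a case that its convergence theory cannot cover. We show that one zero-shift member of the family is a finite method. For a symmetric strictly copositive matrix of order $n$, a suitable diagonal splitting and nonnegative initial vectors, it stops and yields a feasible point of the linear complementarity problem, which need not be complementary. For symmetric matrices, termination for all data is equivalent to $\sigma<1$, where $\sigma$ is a singular value of the Jacobi matrix restricted to the nonnegative orthant. The number of steps is then $O(n/\sqrt{1-\sigma})$, independently of the right-hand side and the initial vectors. For a symmetric positive definite matrix with condition number $\kappa$, a scalar splitting gives $O(n\sqrt\kappa)$. The bound has the optimal order in $n$ and $\sigma$ jointly. As a consequence, we find the worst-case order of the reflection method for linear inequalities whose normals are independent and form two orthonormal families, used alternately.

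**Keywords:** linear complementarity problem; two-sweep iteration; modulus-based matrix splitting; finite termination; reflection method

**Mathematics Subject Classification:** 65F10, 65K15, 90C33

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(A,q)$ asks for a vector $z$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^\top(Az+q)=0. \tag{1.1}$$

A vector satisfying the two inequalities is called *feasible*. See [1] for the theory and its applications.

The modulus-based matrix splitting (MMS) method of Bai [2] has many descendants. They include accelerated methods [3], two-sweep methods [4] and relaxed two-sweep methods [5, 6]; a recent survey is [7]. Wu and Li [8] gave an MMS method that works directly with $z$. Yu, Zhang, Chen and Han [9] added a second sweep and a relaxation parameter to it, and obtained the following new relaxed acceleration two-sweep MMS (NRATMMS) method.

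**Algorithm 1.1.** ([9]) (**The NRATMMS method**) *Let $A=M_1-N_1=M_2-N_2$, $\theta\ge0$ and $\Omega=\Omega_1-\Omega_2=\Omega_3-\Omega_4$, where the $\Omega_i$ are nonnegative diagonal matrices and $\Omega_1+M_1$ is nonsingular. From $z^0,z^1\in\mathbb R^n$, compute*

$$(\Omega_1+M_1)z^{k+1}=(N_1+\Omega_2)[\theta z^k+(1-\theta)z^{k-1}]+|(M_2-\Omega_3)z^k+(\Omega_4-N_2)z^{k-1}+q|-q .$$

In [2, 8] the shift $\Omega$ is positive. In Algorithm 1.1 it is a difference and may vanish. Indeed, the first special case listed in [9], called the NATMMS method, has $\theta=1$ and all $\Omega_i=0$.

**Remark 1.1.** *If $\Omega=0$, the fixed-point equation of Algorithm 1.1 is $Az+q=|Az+q|$. Every solution of $Az+q\ge0$ is then a fixed point. Hence the theorems of [9], which give convergence to the solution of (1.1) from all initial vectors, never apply.*

This raises the question of what a zero-shift method computes, and how long it takes. The closest earlier work concerns reflections in hyperplanes. Motzkin and Schoenberg [10] proved that reflecting in the farthest violated hyperplane solves a system of linear inequalities in finitely many steps when the solution set has an interior point. Termination of related processes has been studied for the numbers game [11], for simultaneous impacts [12], and for foldings in an arbitrary order [13].

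The general bounds known to us that are uniform in the starting point are exponential in the number of hyperplanes. For billiards in a cone with $n$ independent unit normals, Chen [14] obtained $n!\,(4/\lambda_{\min})^{n-1}$, where $\lambda_{\min}$ is the least eigenvalue of their Gram matrix. The bounds for pinned balls in [13] are also exponential. Burago and Ivanov [15] showed that exponentially many reflections can occur even for nearly orthogonal walls.

In this paper we study the NATMMS method whose two splittings are $A=D-B$ and its reverse $A=(-B)-(-D)$, with $D$ positive diagonal. For symmetric $A$, and with $\sigma$ defined in (2.1), we prove the following.

- The method terminates for all data if and only if $\sigma<1$. It then takes $O(n/\sqrt{1-\sigma})$ steps, each requiring one matrix–vector product (Theorem 3.1).
- Some $D$ gives $\sigma<1$ exactly when $A$ is strictly copositive (Corollary 3.1).
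- Alternating reflections in two orthonormal families of independent normals stop after $O(n/\sqrt{\lambda_{\min}})$ sweeps (Corollary 3.2).
- Both bounds have the optimal order, already for symmetric $M$-matrices (Theorem 3.2).

Thus the square root typical of optimally tuned methods appears here without any knowledge of the small eigenvalues of $A$. In contrast, the one-sweep analogue need not terminate, and the ordinary cyclic reflection method can need a number of sweeps of order $1/\lambda_{\min}$ already for $n=4$. Our results describe this particular iteration. Its output need not solve (1.1), and we do not claim that it outperforms dedicated feasibility algorithms such as [16].

Three known devices enter the proof: the doubling of a second-order iteration [17], the multiplier method for wave equations, and a selection of dyadic scales modelled on frequency envelopes [18]. The main new ingredient is a count of these scales (Lemmas 5 and 6).

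Section 2 fixes the notation. Section 3 presents the method and its analysis. Section 4 gives three examples, and Section 5 concludes.

## 2. Preliminaries

Inequalities and absolute values are componentwise. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. The Euclidean norm is $\|\cdot\|$, the $\ell_1$ norm is $\|\cdot\|_1$, and $e_i$ is the $i$-th unit vector. For a sequence, $\Delta^2x_t=x_{t+1}-2x_t+x_{t-1}$. The notation $\alpha\lesssim\beta$ means that $\alpha\le C\beta$ with an absolute constant $C$.

A symmetric matrix $A$ is *strictly copositive* if $x^\top Ax>0$ for all nonzero $x\ge0$. Let $D_A$ be the diagonal part of $A$. Then $A$ is an *$H_+$-matrix* if its diagonal is positive and $\varrho:=\rho(D_A^{-1}|D_A-A|)<1$. It is an *$M$-matrix* if, in addition, its off-diagonal entries are nonpositive.

For a symmetric matrix $A=D-B$ with $D$ positive diagonal, define

$$\sigma=\sigma(A,D)=\max\{x^\top By:\ x,y\ge0,\ x^\top Dx\le1,\ y^\top Dy\le1\}. \tag{2.1}$$

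**Lemma 1.** *Let $D=I$, let $B$ be symmetric, and put $Q(x,y)=\frac12\|x\|^2+\frac12\|y\|^2-x^\top By$. For $x,y\ge0$:*

*(i) $\|(By)_+\|\le\sigma\|y\|$;*

*(ii) $Q(x,y)\ge\frac12(1-\sigma)(\|x\|^2+\|y\|^2)$;*

*(iii) if $\sigma\le1$, then $Q(x,y)\ge\frac12\|x-(By)_+\|^2$.*

*Proof.* By definition, $x^\top By\le\sigma\|x\|\|y\|$. This gives (ii), and the choice $x=(By)_+$ gives (i). For (iii), use $x^\top By\le x^\top(By)_+$ and $\|y\|\ge\|(By)_+\|$. □

## 3. The method and finite termination

In Algorithm 1.1, take $\theta=1$, all $\Omega_i=0$, $(M_1,N_1)=(D,B)$ and $(M_2,N_2)=(-B,-D)$. The same iteration results if one takes instead $(M_2,N_2)=(A,0)$ and $\Omega_3=\Omega_4=D$.

**Algorithm 3.1.** (**The zero-shift two-sweep method**) *Let $A=D-B$, where $D$ is a positive diagonal matrix. From $z^0,z^1\in\mathbb R^n$, compute*

$$Dz^{k+1}=Bz^k+|Dz^{k-1}-Bz^k+q|-q,\qquad k=1,2,\dots. \tag{3.1}$$

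Step $k$ is *effective* if $z^{k+1}\ne z^{k-1}$. A run *terminates* if it has finitely many effective steps. Its *length* $K$ is then the index of the last one, or $0$ if there is none, and its *output* is

$$\bar z=\tfrac12(z^K+z^{K+1}).$$

A run that does not terminate has infinite length. Let $K(A,D)$ be the supremum of the length over all $q,z^0,z^1$.

Replacing $z,q,B$ by $D^{1/2}z$, $D^{-1/2}q$, $D^{-1/2}BD^{-1/2}$ preserves the length and $\sigma$. We therefore assume $D=I$ in Lemmas 2–6. Put

$$y^k=z^{k-1}-Bz^k+q,\qquad a^k=y^k_-,\qquad s^k=y^k_+ .$$

**Lemma 2.** *For any $B$ and all $k\ge1$,*

$$z^{k+1}=z^{k-1}+2a^k,\qquad y^{k+2}=|y^k|-2By^{k+1}_- . \tag{3.2}$$

*If a step $k\ge2$ is not effective, no later step is effective. If $I+B$ is nonsingular, every pair $(y^1,y^2)$ arises from some $q,z^0,z^1$.*

*Proof.* By (3.1), $z^{k+1}=z^{k-1}-y^k+|y^k|=z^{k-1}+2a^k$. Hence $y^{k+2}=y^k+2a^k-2Ba^{k+1}$, which proves (3.2). If $k\ge2$ and $a^k=0$, then $y^{k+1}=|y^{k-1}|\ge0$, so $a^{k+1}=0$. For the last assertion, take $z^0=0$, solve $(I+B)z^1=y^2-y^1+2By^1_-$, and put $q=y^1+Bz^1$. □

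The second assertion provides a stopping test. The next lemma proves termination and describes the run backwards from its end.

**Lemma 3.** *Let $B$ be symmetric and $\lambda:=1-\sigma>0$. Put*

$$\mathcal A=\begin{pmatrix}I&-B\\-B&I\end{pmatrix},\qquad \hat q=\begin{pmatrix}q\\q\end{pmatrix},\qquad f(Z)=\tfrac12Z^\top\mathcal AZ+\hat q^\top Z .$$

*Let $Z_k\in\mathbb R^{2n}$ have the blocks $z^k$ and $z^{k+1}$, with the even-indexed one first. Then $Z_k$ is nondecreasing, $f(Z_k)$ is constant, and the run terminates.*

*Let $K$ be its length, and put*

$$c=\mathcal AZ_K+\hat q,\qquad u_t=Z_K-Z_{K-t}\quad(0\le t\le K).$$

*Then $c\ge0$ and $0=u_0\le u_1\le\dots\le u_K$. The numbers $r_t=(c^\top u_t)^{1/2}$ satisfy $0<r_1\le\dots\le r_K$, and*

$$u_t^\top\mathcal Au_t=2r_t^2,\qquad \|u_t-u_{t-1}\|\le\sqrt8\,r_t\qquad(1\le t\le K), \tag{3.3}$$

$$\Delta^2u_t+2\mathcal Au_t\le2c\qquad(1\le t<K). \tag{3.4}$$

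*Proof.* By Lemma 1(ii),

$$X^\top\mathcal AX\ge\lambda\|X\|^2\qquad\text{for all }X\ge0. \tag{3.5}$$

By (3.2), $Z_k-Z_{k-1}$ equals $2a^k$ in the block of $z^{k+1}$ and vanishes in the other block. Moreover,

$$f(Z_k)-f(Z_{k-1})=2(a^k)^\top\big[\tfrac12(z^{k+1}+z^{k-1})-Bz^k+q\big]=2(a^k)^\top s^k=0 .$$

With $X=Z_k-Z_0\ge0$, this gives $0\ge\frac\lambda2\|X\|^2-\|\nabla f(Z_0)\|\|X\|$. So $Z_k$ is bounded and increases to a limit $Z_\infty$.

Let $k\ge1$. In the block of $z^{k+1}$, the vector $\mathcal AZ_k+\hat q$ equals $|y^k|=s^k+a^k$. In the block of $z^k$, it equals $y^{k+1}=s^{k+1}-a^{k+1}$. The corresponding blocks of $\frac12\Delta^2Z_k$ are $-a^k$ and $a^{k+1}$. Therefore

$$\tfrac12\Delta^2Z_k+\mathcal AZ_k+\hat q\ge0. \tag{3.6}$$

In the limit, $c:=\mathcal AZ_\infty+\hat q\ge0$. For $U_k=Z_\infty-Z_k\ge0$, the equality $f(Z_k)=f(Z_\infty)$ reads

$$U_k^\top\mathcal AU_k=2c^\top U_k. \tag{3.7}$$

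Coordinate $i$ changes between $Z_k$ and $Z_{k+1}$ only if $(\mathcal AZ_k+\hat q)_i<0$. Hence $c_i>0$ implies $(U_k)_i=0$ for large $k$. Thus $c^\top U_k=0$ for large $k$, and (3.5) and (3.7) give $U_k=0$. The run terminates, and $Z_\infty=Z_K$.

Now (3.6) gives (3.4), and (3.7) gives the equality in (3.3). The $r_t$ are nondecreasing because $c\ge0$. If $K\ge1$, then $u_1\ne0$, so $r_1>0$ by (3.5).

Finally, $u_t$ and $u_{t-1}$ share one block $y\ge0$. Let $x,x'\ge0$ be their other blocks. Then $r_t^2=Q(x,y)$ and $r_{t-1}^2=Q(x',y)$. By Lemma 1(iii),

$$\|x-x'\|\le\|x-(By)_+\|+\|x'-(By)_+\|\le\sqrt2(r_t+r_{t-1})\le\sqrt8\,r_t .\qquad\square$$

When $\mathcal A$ is positive definite, termination alone also follows from the folding theorem [13, Theorem 2.1]. Our main task is to bound $K$. Lemmas 4–6 use the assumptions and notation of Lemma 3, together with

$$F_t=r_1+\dots+r_t .$$

**Lemma 4.** *For $1\le t<K$, we have $\|u_t\|\le\sqrt8F_t$ and $\|u_t\|_1\ge F_t/\sqrt2$.*

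*Proof.* The first inequality follows from (3.3). Put $p_i=u_i-u_{i-1}\ge0$ and $J_i=u_i^\top p_{i+1}\ge0$, so that $J_0=0$ and $u_i^\top p_i=J_{i-1}+\|p_i\|^2$. Taking the inner product of (3.4) at index $i$ with $u_i$ gives

$$2r_i^2\le\|p_i\|^2+J_{i-1}-J_i .$$

After division by $r_i$, (3.3) yields $2r_i\le\sqrt8\|p_i\|_1+(J_{i-1}-J_i)/r_i$. Also,

$$\sum_{i=1}^t\frac{J_{i-1}-J_i}{r_i}=-\frac{J_t}{r_t}+\sum_{i=1}^{t-1}J_i\Big(\frac1{r_{i+1}}-\frac1{r_i}\Big)\le0 .$$

Since $\sum_{i\le t}\|p_i\|_1=\|u_t\|_1$, we obtain $2F_t\le\sqrt8\|u_t\|_1$. □

Next we test (3.4) against a weighted sum of the preceding vectors $u_i$.

**Lemma 5.** *Let $g_0\ge g_1\ge\dots\ge g_K=g_{K+1}=0$, and put $v_t=\sum_{i=1}^tg_iu_i$, with $v_0=0$. Then*

$$\lambda\|v_K\|^2+\sum_{t=1}^K(\Delta^2g_t)\,u_t^\top v_{t-1}\le\sum_{t=1}^{K-1}g_t\Big[2r_t^2\sum_{i=t}^Kg_i+24(g_t-g_{t+1})F_t^2\Big]. \tag{3.8}$$

*Proof.* Set $u_{K+1}=u_K$ and $w_t=g_tv_t\ge0$. Take the inner product of (3.4) with $w_t$ and sum over $1\le t<K$. We treat the three resulting sums in turn.

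The right-hand side is

$$2\sum_tg_t\sum_{i\le t}g_ir_i^2=2\sum_tg_tr_t^2\sum_{i\ge t}g_i .$$

For the term containing $\mathcal A$, we have

$$2w_t^\top\mathcal Au_t=v_t^\top\mathcal Av_t-v_{t-1}^\top\mathcal Av_{t-1}+g_t^2u_t^\top\mathcal Au_t .$$

Since $v_{K-1}=v_K$, (3.5) shows that these terms sum to at least $\lambda\|v_K\|^2$.

Lastly, $u_0=w_0=w_K=w_{K+1}=0$, so

$$\sum_{t=1}^{K-1}w_t^\top\Delta^2u_t=\sum_{t=1}^Ku_t^\top\Delta^2w_t .$$

Using $u_{t+1}\ge u_t\ge0$, we find

$$\begin{aligned}\Delta^2w_t&=(\Delta^2g_t)v_{t-1}+(g_tg_{t+1}-2g_t^2)u_t+g_{t+1}^2u_{t+1}\\&\ge(\Delta^2g_t)v_{t-1}-(g_t-g_{t+1})(2g_t+g_{t+1})u_t\\&\ge(\Delta^2g_t)v_{t-1}-3g_t(g_t-g_{t+1})u_t .\end{aligned}$$

The last term vanishes for $t=K$. For $t<K$, Lemma 4 gives $\|u_t\|^2\le8F_t^2$. This proves (3.8). □

**Lemma 6.** *The length satisfies $K\lesssim n/\sqrt\lambda$.*

*Proof.* Since $\lambda\le1$, we may assume $K\ge2$. We group the times by the size of $r_t$ and show that few groups can have a given length.

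*Step 1: Dominant scales.* For $j\in\mathbb Z$, put

$$I_j=\{t:\ 1\le t<K,\ 2^j\le r_t<2^{j+1}\},\qquad \tau_j=\#I_j .$$

The nonempty $I_j$ are consecutive intervals, and $\sum_j\tau_j=K-1$. Let $\gamma=2^{1/4}$. Call $j$ *dominant* if $\tau_j\ge1$ and

$$\tau_l\le\gamma^{j-l}\tau_j\qquad\text{for all }l\le j. \tag{3.9}$$

Suppose $\tau_i\ge1$, and let $j$ maximize $\gamma^l\tau_l$ over $l\le i$. Then $j$ is dominant and $\tau_i\le\gamma^{j-i}\tau_j$. Summing a geometric series, we get

$$K-1\lesssim\sum_{j\text{ dominant}}\tau_j . \tag{3.10}$$

Fix $h\in\{1,2,4,\dots\}$. Let $\mathcal J$ be the set of dominant $j$ with $h\le\tau_j<2h$, and let $\nu=\#\mathcal J$. We claim that

$$\nu\lesssim\frac n{1+\lambda h^2}. \tag{3.11}$$

Assume $\nu\ge1$. For $j\in\mathcal J$, put $b_j=1+\max I_j\le K$. We apply Lemma 5 with

$$g_t=\sum_{j\in\mathcal J}2^{-j}(b_j-t)_+ .$$

Here $\Delta^2g_{b_j}=2^{-j}$ for $j\in\mathcal J$, and $\Delta^2g_t=0$ at all other $t$.

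*Step 2: The right-hand side of (3.8).* Let $t\in I_l$. For $j\in\mathcal J$, we have $b_j>t$ exactly when $j\ge l$. In particular, $g_t=0$ if $l>\max\mathcal J$. Otherwise, let $j_0$ be the least element of $\mathcal J$ with $j_0\ge l$, and put $\delta=j_0-l$.

For $j\in\mathcal J$ with $j\ge l$, (3.9) gives

$$b_j-t\le\tau_l+\dots+\tau_j\lesssim h\gamma^{j-l}.$$

Since $\gamma^2<2$, summation over $j\ge j_0$ yields

$$g_t\lesssim h2^{-j_0}\gamma^\delta,\qquad g_t-g_{t+1}\lesssim2^{-j_0},\qquad \sum_{i\ge t}g_i\le\sum_{j\in\mathcal J}2^{-j}(b_j-t)_+^2\lesssim h^22^{-j_0}\gamma^{2\delta}.$$

We also have $r_t<2^{l+1}$. By (3.9) for $j_0$,

$$\tau_l\lesssim h\gamma^\delta,\qquad F_t\le\sum_{i\le l}2^{i+1}\tau_i\lesssim h2^l\gamma^\delta .$$

So the total contribution of $I_l$ to the right-hand side of (3.8) is

$$\lesssim h^4\gamma^{4\delta}4^{l-j_0}=h^42^{-\delta}.$$

The pair $(j_0,\delta)$ determines $l$. Hence the right-hand side of (3.8) is $\lesssim h^4\nu$.

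*Step 3: The left-hand side of (3.8).* Define the nonnegative vectors

$$V_j=2^{-j}\sum_{t\in I_j}(b_j-t)u_t\quad(j\in\mathcal J),\qquad V=\sum_{j\in\mathcal J}V_j .$$

If $t$ is the $i$-th element of $I_j$, then $F_t\ge i2^j$ and $b_j-t=\tau_j+1-i$. By Lemma 4,

$$\|V_j\|_1\ge\frac1{\sqrt2}\sum_{i=1}^{\tau_j}i(\tau_j+1-i)\ge\frac{h^3}9 .$$

The $V_j$ are nonnegative vectors in $\mathbb R^{2n}$, so

$$\|V\|^2\ge\frac{\|V\|_1^2}{2n}\ge\frac{\nu^2h^6}{162\,n}. \tag{3.12}$$

Monotonicity of $u_t$ gives $2^{-j}u_{b_j}\ge V_j/(4h^2)$. The definition of $g$ gives $v_K\ge V$ and $v_{b_j-1}\ge\sum_{i\in\mathcal J,\,i\le j}V_i$. Thus the left-hand side of (3.8) is at least

$$\lambda\|V\|^2+\frac1{4h^2}\sum_{i,j\in\mathcal J,\ i\le j}V_i^\top V_j\ge\Big(\lambda+\frac1{8h^2}\Big)\|V\|^2 .$$

Together with (3.12) and Step 2, this gives $(1+\lambda h^2)\nu^2h^4/n\lesssim h^4\nu$, which is (3.11).

*Step 4: Summation.* By (3.10) and (3.11), with $h$ running over the powers of two,

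$$K-1\lesssim n\sum_h\frac h{1+\lambda h^2}\le n\sum_{h\le\lambda^{-1/2}}h+\frac n\lambda\sum_{h>\lambda^{-1/2}}\frac1h\le\frac{4n}{\sqrt\lambda}.\qquad\square$$

**Theorem 3.1.** *Let $A=D-B\in\mathbb R^{n\times n}$ be symmetric, with $D$ positive diagonal, and let $\sigma$ be given by (2.1).*

*(i) Algorithm 3.1 terminates for all $q,z^0,z^1$ if and only if $\sigma<1$.*

*(ii) There is an absolute constant $C$ such that, whenever $\sigma<1$,*

$$\frac\pi{2\arccos\sigma}-1\le K(A,D)\le\frac{Cn}{\sqrt{1-\sigma}} .$$

*(iii) If $\sigma<1$ and $z^0,z^1\ge0$, the output $\bar z$ is feasible for LCP$(A,q)$.*

*Proof.* Assume $D=I$. If $\sigma<1$, Lemmas 3 and 6 give termination and the upper bound. The vector $A\bar z+q$ is the average of the two blocks of $c\ge0$, and $\bar z\ge\frac12(z^0+z^1)$. This proves (iii).

It remains to prove necessity in (i) and the lower bound in (ii). For both we may assume $\sigma>0$. Choose unit vectors $x,x'\ge0$ with $x^\top Bx'=\sigma$. By Lemma 1(i),

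$$\sigma\le x^\top(Bx')_+\le\|(Bx')_+\|\le\sigma .$$

Hence $(Bx')_+=\sigma x$, and likewise $(Bx)_+=\sigma x'$.

Take $q=0$, $z^0=0$ and $z^1=x$. All iterates are nonnegative, so (3.1) becomes

$$z^{k+1}=\max\{z^{k-1},\,2(Bz^k)_+-z^{k-1}\}.$$

Thus $z^k=\zeta_kx$ for odd $k$ and $z^k=\zeta_kx'$ for even $k$, where

$$\zeta_0=0,\qquad\zeta_1=1,\qquad\zeta_{k+1}=\max\{\zeta_{k-1},\,2\sigma\zeta_k-\zeta_{k-1}\}.$$

If $\sigma\ge1$, induction gives $\zeta_{k+1}-\zeta_k\ge1$, and the run is unbounded.

Now let $\sigma=\cos\varphi<1$. We have $\sin(k+1)\varphi-\sin(k-1)\varphi=2\cos k\varphi\,\sin\varphi>0$ for $1\le k<\pi/(2\varphi)$. By induction, each such step is effective and produces $\zeta_{k+1}=\sin((k+1)\varphi)/\sin\varphi$. This gives the lower bound. □

For $\sigma=\cos\varphi\in[0,1)$, we have $2\varphi/\pi\le\sqrt{1-\sigma}\le\varphi/\sqrt2$. Also $K(A,D)\ge1$. Hence (ii) determines $K(A,D)$ within a factor $O(n)$ for every individual matrix.

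**Corollary 3.1.** *Let $A\in\mathbb R^{n\times n}$ be symmetric.*

*(i) Some positive diagonal $D$ makes Algorithm 3.1 terminate for all data if and only if $A$ is strictly copositive. In that case, for $\ell\ge\lambda_{\max}(A)$ and $\mu=\min\{x^\top Ax:x\ge0,\ \|x\|=1\}$,*

$$K(A,\ell I)\le Cn\sqrt{\ell/\mu}.$$

*(ii) If $A$ is positive definite with condition number $\kappa$, then $K(A,\lambda_{\max}(A)I)\le Cn\sqrt\kappa$.*

*(iii) If $A$ is an $H_+$-matrix, then $K(A,D_A)\le Cn/\sqrt{1-\varrho}$.*

*Proof.* If $\sigma<1$, then $x^\top Ax\ge(1-\sigma)x^\top Dx$ for $x\ge0$, so $A$ is strictly copositive. Conversely, let $A$ be strictly copositive and $D=\ell I$. Then $B$ is positive semidefinite, and the Cauchy–Schwarz inequality for $B$ gives $\sigma=1-\mu/\ell<1$. This proves (i). Part (ii) follows from $\mu\ge\lambda_{\min}(A)$. For (iii), use $\sigma\le\rho(D_A^{-1/2}|B|D_A^{-1/2})=\varrho$. □

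**Remark 3.1.** *The iteration commutes with positive diagonal scalings of rows and columns. Hence (iii) extends to $H_+$-matrices that such scalings make symmetric. This includes all three families of test matrices in [9].*

**Remark 3.2.** *The output is not an arbitrary feasible point. Let $A$ be symmetric positive definite, $2D-A$ positive semidefinite, $\sigma<1$ and $z^0=z^1=0$. Let $z^*$ solve (1.1). With $d=z^{K+1}-z^K$, conservation of $f$ reads*

$$\bar z^\top A\bar z+2q^\top\bar z+\tfrac14d^\top(2D-A)d=0 .$$

*Since $-q\le Az^*$ and $\bar z\ge0$, it follows that $\|\bar z-z^*\|_A\le\|z^*\|_A$, where $\|x\|_A^2=x^\top Ax$. Equality can occur: $A=D=1$ and $q=-1$ give $\bar z=2$ and $z^*=1$.*

We next apply the theorem to the reflection method.

**Corollary 3.2.** *Let $G\in\mathbb R^{n\times m}$ have independent rows, partitioned into blocks $G_1,G_2$ that each have orthonormal rows. Let $b\in\mathbb R^n$ be partitioned accordingly. From any $x^0\in\mathbb R^m$, perform the half-sweeps*

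$$x\leftarrow x+2G_i^\top(G_ix+b_i)_-,\qquad i=1,2,1,2,\dots.$$

*Then $Gx+b\ge0$ after at most $Cn/\sqrt{\lambda_{\min}(GG^\top)}$ half-sweeps.*

*Proof.* Run Algorithm 3.1 with $A=GG^\top$, $D=I$, $q=Gx^0+b$ and $z^0=z^1=0$. The diagonal blocks of $B$ vanish, so its spectrum is symmetric about zero. Hence $\sigma\le\|B\|=1-\lambda_{\min}(A)$.

Among $z^k$ and $z^{k+1}$, take the first block of the even-indexed vector and the second block of the odd-indexed one, and call the result $\hat z^k$. By induction and (3.2), the residual used in half-sweep $k$ is the corresponding block of $y^k$, and the point after that half-sweep is $x^0+G^\top\hat z^k$. Half-sweeps $K+1$ and $K+2$ therefore leave the point unchanged, so it satisfies all the inequalities. □

The factors $n$ and $(1-\sigma)^{-1/2}$ are needed simultaneously.

**Theorem 3.2.** *Let $n\ge1$, $0<\varphi<\pi/2$ and $p=\lceil\pi/\varphi\rceil-1$.*

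*(i) There is a symmetric $M$-matrix $A$ of order $n$ with $\sigma(A,I)<\cos\varphi$ and $K(A,I)\ge np+1$.*

*(ii) There is a symmetric $M$-matrix of order $2n$, with unit diagonal and $\varrho<\cos\varphi$, for which some run with $D=I$ and $z^0=z^1=0$ has length at least $np+1$. It is the Gram matrix of a system as in Corollary 3.2 that needs at least $np+1$ half-sweeps.*

*Proof.* Choose $\psi\in(\varphi,\pi/2)$ with $p\psi<\pi$, and put $\beta=\cos\psi$. Suppose a scalar sequence satisfies $\eta^{k+2}=|\eta^k|-2\beta\eta^{k+1}_-$ for $k\ge T$, with $\eta^T=0$ and $\eta^{T+1}<0$. By induction,

$$\eta^{T+j}=\eta^{T+1}\frac{\sin j\psi}{\sin\psi}<0\qquad(1\le j\le p). \tag{3.13}$$

(i) We construct a symmetric $B\ge0$ with $\rho(B)<\cos\varphi$ and a run of length at least $np+1$. By Lemma 2, it suffices to prescribe $y^1,y^2$ in (3.2). For $n=1$, take $B=\beta$, $y^1=0$ and $y^2=-1$, and use (3.13).

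Suppose that $B$ and a run of length $T\ge np+1$ have been constructed in order $n$. The length is finite by Theorem 3.1. Choose $i$ with $a_i^T>0$, and put

$$B_\varepsilon=\begin{pmatrix}B&\varepsilon e_i\\\varepsilon e_i^\top&\beta\end{pmatrix}.$$

For small $\varepsilon>0$, we have $\rho(B_\varepsilon)<\cos\varphi$. If the new coordinate is written as $\varepsilon\eta^k$, the recursion (3.2) becomes

$$\begin{aligned}y^{k+2}&=|y^k|-2By^{k+1}_--2\varepsilon^2\eta^{k+1}_-e_i,\\ \eta^{k+2}&=|\eta^k|-2\beta\eta^{k+1}_--2(y_i^{k+1})_- .\end{aligned} \tag{3.14}$$

First let $\varepsilon=0$ in (3.14), with the old $y^1,y^2$. Then $y^k$ is the old sequence. Define

$$\eta^T=\eta^{T-1}=0,\qquad\eta^k=\eta^{k+2}+2a_i^{k+1}\quad(k=T-2,\dots,1).$$

These numbers are nonnegative, so (3.14) reproduces them from $\eta^1,\eta^2$. It then gives $\eta^{T+1}=-2a_i^T<0$. Since $a^k=0$ for $k>T$, (3.13) yields $\eta^{T+p}<0$.

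For fixed initial values, $\eta^{T+p}$ depends continuously on $\varepsilon$. It therefore stays negative for small $\varepsilon>0$, and the new run has length at least $T+p$.

(ii) With $B$ and $y^k$ from (i), take

$$\tilde B=\begin{pmatrix}0&B\\B&0\end{pmatrix},\qquad\tilde q=\begin{pmatrix}y^1\\y^2+2By^1_-\end{pmatrix},$$

and start from zero. Then $\tilde y^1=\tilde q$ and $\tilde y^2=\tilde q-2\tilde B\tilde q_-$. By (3.2), $y^k$ is the first block of $\tilde y^k$ for odd $k$ and the second block for even $k$. So the length is at least $np+1$, while $\rho(\tilde B)=\rho(B)$.

Finally, factor the positive definite matrix $I-\tilde B$ as $GG^\top$, and take $x^0=0$ and $b=\tilde q$. By the proof of Corollary 3.2, the residual used in half-sweep $k$ is $y^k$. □

Consequently, for $0<\varphi<\pi/2$, the maximum of $K(A,D)$ over symmetric matrices of order $n$ and splittings with $\sigma\le\cos\varphi$ lies between two absolute positive multiples of $n/\varphi$.

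## 4. Examples

The following examples are solved in closed form. They show the roles of the second sweep, the order of the reflections, and symmetry.

**Example 4.1.** (One sweep need not terminate.) Take $D=I$, and replace $z^{k-1}$ in (3.1) by $z^k$. This is the NATMMS method with $M_1=I$ and $M_2=A$, namely $z^{k+1}=z^k+2(Az^k+q)_-$. Let

$$A=\begin{pmatrix}1&-\varrho\\-\varrho&1\end{pmatrix},\qquad\tfrac12<\varrho<1,\qquad q=-\begin{pmatrix}1\\1\end{pmatrix},\qquad z^1=0 .$$

Then $Az^k+q=(2\varrho-1)^{k-1}q<0$ for all $k$, so no iterate is feasible. Algorithm 3.1 with $z^0=z^1=0$ yields a feasible point in $O((1-\varrho)^{-1/2})$ steps.

**Example 4.2.** (Cyclic reflections can be quadratically slower.) Let

$$A=(1-\lambda)\xi\xi^\top+\lambda I,\qquad\xi=(1,1,-1,-1)^\top,\qquad0<\lambda\le\tfrac16 .$$

This matrix has unit diagonal and eigenvalues $\lambda$ and $4-3\lambda$. For normals with Gram matrix $A$, the cyclic reflection method is

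$$z_i\leftarrow z_i+2\big((Az+q)_i\big)_-,\qquad i=1,2,3,4,1,\dots.$$

Number these updates by $t=0,1,\dots$, and let $i(t)$ be the coordinate used. Let $-\alpha_t$ be its residual just before update $t$, and put $\chi_t=\xi_{i(t)}\alpha_t$. If $\alpha_t,\dots,\alpha_{t+3}>0$, then

$$\chi_{t+4}+2(1-\lambda)(\chi_{t+3}+\chi_{t+2}+\chi_{t+1})+\chi_t=0. \tag{4.1}$$

The equation $2x^2+2(1-\lambda)x=\lambda$ has a root $x\in(0,\lambda)$. Put $\eta=\arcsin x<\pi\lambda/2$. Then $\chi_t=\cos((\pi/2-\eta)t-\pi/4)$ solves (4.1). It corresponds to

$$\alpha_t=\cos\big(\pi/4+(-1)^t\eta t\big),$$

which is positive for $0\le t\le1/(2\lambda)$. Starting from $z=0$, we can choose $q_1,\dots,q_4$ successively to produce $\alpha_0,\dots,\alpha_3$.

The cyclic method then needs at least $1/(8\lambda)$ sweeps. By Corollary 3.1, Algorithm 3.1 with $D=4I$ needs $O(\lambda^{-1/2})$ steps for every $q$.

**Example 4.3.** (Symmetry cannot be dropped.) Let $\frac12<\varrho<1$. For large even $n$, the intermediate value theorem gives $\omega\in(1,2\varrho)$ with $\omega+\omega^{1-n}=2\varrho$. Let $Pe_i=e_{i+1}$, with indices modulo $n$, and take the $M$-matrix $A=I-\varrho P$ with $D=I$. The sequence

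$$y^k=-\omega^ke_k+\sum_{j=1}^{n/2-1}\omega^{k-2j}e_{k-2j}$$

satisfies the recursion (3.2), because $\omega^{k+2-n}-2\varrho\omega^{k+1}=-\omega^{k+2}$. By Lemma 2, it comes from a run of Algorithm 3.1, and that run is unbounded.

## 5. Conclusions

With zero shift, the fixed points of the NRATMMS method are the solutions of a system of linear inequalities. For symmetric matrices, the member (3.1) terminates for all data exactly when $\sigma<1$, and its worst-case length has order $n/\sqrt{1-\sigma}$. The same order governs alternating reflections in two orthonormal families of independent normals.

We have not optimized the constant $C$, and the proof gives a large value. It remains open whether the worst-case length is asymptotic to $n\pi/\varphi$ as $\varphi=\arccos\sigma\to0$, which would match Theorem 3.2.
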